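# Density of multiobjective programming problems satisfying the radial Abadie qualification at every feasible point

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the radial constraint qualification used by Luu for Karush-Kuhn-Tucker conditions can hold at every feasible point of a problem. In an infinite-dimensional Hilbert space this is impossible for piecewise smooth inequality-constrained problems with a nonempty bounded feasible set. Nevertheless, on any Banach space with separable dual, every problem with continuous objectives and inequality constraints, affine equality constraints and a convex set constraint is a uniform limit of locally Lipschitz, Dini differentiable problems satisfying the qualification at all feasible points. The construction also gives star-shaped bodies, arbitrarily close to the unit ball of such a space, all of whose plane sections have polygonal convex hulls.

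## 1 Introduction

Multiplier rules in which every objective has a positive multiplier usually rest on qualifications involving the objectives as well as the constraints (see, e.g., [7], [8], [12]). Luu [11] obtained such a rule in terms of convexificators, without continuity of the active constraints. His qualification $(CQ_s)$ replaces the contingent cone in Abadie's condition by the sequential radial cone. Thus every linearized direction must be realized by points on the ray itself. Since the minimizers are not known in advance, it is natural to ask when $(CQ_s)$ holds at *all* feasible points.

The known ways of regularizing a problem do not answer this question. Generic perturbations [15] and approximation by smooth functions without critical points [2] give information on the contingent cone, whereas $(CQ_s)$ fails even for the Euclidean ball. Concave constraints are covered by the classical observation of Arrow, Hurwicz and Uzawa [1], but they cannot by themselves bound a nonempty feasible set in infinite dimensions. Deville, Fonf and Hájek [3] approximated convex bodies by polyhedral ones in separable polyhedral spaces. By Fonf's theorem [5], however, an infinite-dimensional polyhedral space contains $c_0$, so this method is unavailable in $\ell_2$.

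In this paper we show that problems satisfying every $(CQ_s)$ at every feasible point are uniformly dense among continuous problems, provided that the dual space is separable, the equality constraints are affine and the set constraint is convex (Theorem 5.1). To our knowledge, this is the first such result for spaces that are not isomorphically polyhedral. Section 3 derives from classical theorems the obstructions for piecewise smooth and convex data. Section 4 contains the main construction, and Section 5 its applications.

## 2 Notions and definitions

Let $X\neq\{0\}$ be a real Banach space with closed unit ball $B_X$. For $u:X\to\mathbb R$, we write $u^-(x;v)$ and $u^+(x;v)$ for the lower and upper limits of $(u(x+tv)-u(x))/t$ as $t\downarrow0$. When they have a common finite value $u'(x;v)$, we put
$$Ru(x;v)=u(x+v)-u(x)-u'(x;v).$$
We call $u$ *Dini differentiable* if this happens for all $x$ and $v$. The contingent cone and the sequential radial cone of a set $S$ at $x\in S$ are
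$$K(S;x)=\{v:\exists\,v_n\to v,\ t_n\downarrow0,\ x+t_nv_n\in S\},\qquad Z(S;x)=\{v:\exists\,t_n\downarrow0,\ x+t_nv\in S\}.$$

Let $J=\{1,\dots,m\}$, let $I,L$ be finite sets, and let $C\subseteq X$. For real-valued functions on $X$, consider Problem (MP):
$$\min\,(f_1(x),\dots,f_m(x)),\qquad x\in M:=\{x\in C: g_i(x)\le0\ (i\in I),\ h_j(x)=0\ (j\in L)\},$$
where the $h_j$ are Dini differentiable. For $\bar x\in M$ and $s\in J$, put $I(\bar x)=\{i\in I:g_i(\bar x)=0\}$ and
$$Q_s(\bar x)=\{x\in C: f_k(x)\le f_k(\bar x)\ (k\ne s),\ g_i(x)\le0\ (i\in I(\bar x)),\ h_j(x)=0\ (j\in L)\}.$$
Following [11], $(CQ_s)$ holds at $\bar x$ if $Z(Q_s(\bar x);\bar x)$ contains every $v\in Z(C;\bar x)$ satisfying
$$f_k^-(\bar x;v)\le0\ (k\ne s),\qquad g_i^-(\bar x;v)\le0\ (i\in I(\bar x)),\qquad h_j'(\bar x;v)=0\ (j\in L).\tag{1}$$
We call (MP) *everywhere qualified* if this is so for all $\bar x\in M$ and all $s\in J$.

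**Example 2.1** Let $C=X$ be a Hilbert space of dimension at least two, let $m=1$, and let the only constraint be $\|x\|^2-1\le0$. If $\|\bar x\|=1$, every nonzero $v\perp\bar x$ satisfies (1), but $\bar x+tv\notin M$ for $t>0$. Hence $(CQ_1)$ fails on the whole unit sphere.

A finite family of Dini differentiable functions will be called *subtangent* if for all $x,v\in X$ there is a sequence $t_n\downarrow0$ such that $Ru(x;t_nv)\le0$ for every $n$ and every member $u$. The sequence must be the same for all members.

**Proposition 2.1** *If the family of all $f_k$ and $g_i$ is subtangent, $C$ is convex and the $h_j$ are affine, then (MP) is everywhere qualified.*

**Proof** Let $v\in Z(C;\bar x)$ satisfy (1), and take $t_n$ as above. At $\bar x+t_nv$ all inequalities and equalities defining $Q_s(\bar x)$ hold. By convexity, $\bar x+tv\in C$ for all small $t>0$. Hence $v\in Z(Q_s(\bar x);\bar x)$. $\square$

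## 3 Obstructions for piecewise smooth and convex problems

We begin with a nonconvex form of a familiar property of polygons (cf. [10]).

**Lemma 3.1** *Let $S\subseteq X$ be closed and bounded, with $K(S;x)=Z(S;x)$ for all $x\in S$. Then $\operatorname{co}(S\cap\Pi)$ has finitely many extreme points for every two-dimensional affine plane $\Pi$.*

**Proof** The extreme points belong to the compact set $S\cap\Pi$. If there are infinitely many, we can choose distinct ones $y_n\to y\in S\cap\Pi$ with $y_n\ne y$ and $(y_n-y)/\|y_n-y\|\to v$. Then $v\in K(S;y)$, so $y'=y+tv\in S\cap\Pi$ for some $t>0$.

A line contains at most two extreme points. We may therefore assume that all $y_n$ lie strictly on one side of the line through $y$ and $y'$. Write $y_n-y=\alpha_n(y'-y)+\beta_n(y_1-y)$. Then $\beta_n>0$, both coefficients tend to zero, and $\alpha_n>0$ for large $n$. Thus $y_n$ is eventually interior to the triangle with vertices $y,y',y_1$, a contradiction. $\square$

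We shall use three published results.

- A nonempty closed bounded convex set in a space with the Radon-Nikodým property has a strongly exposed point [14].
- A finite-dimensional convex body whose plane sections are polygons is a polytope [10].
- An infinite-dimensional Banach space contains a copy of $c_0$ if the unit balls of all its finite-dimensional subspaces are polytopes [5].

**Theorem 3.1** *Let $X$ be infinite-dimensional with the Radon-Nikodým property, for instance reflexive. Let $C=X$, $L=\emptyset$, and let $M$ be nonempty and bounded. Then (MP) is not everywhere qualified in either of the following cases:*

(a) *each $f_k$ and $g_i$ is locally a continuous selection of finitely many $C^1$ functions;*

(b) *$m=1$, the $g_i$ are continuous and convex, and $M$ has an interior point.*

**Proof** In both cases $M$ is closed. Continuity of the inactive constraints gives $Z(Q_s(\bar x);\bar x)\subseteq Z(M;\bar x)$.

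(a) Let $\xi\in X^*$ strongly expose a point $\bar x$ of $\overline{\operatorname{co}}\,M$. A maximizing sequence for $\xi$ in $M$ converges to $\bar x$, so $\bar x\in M$. Choose $v\ne0$ annihilated by $\xi$ and by the derivatives at $\bar x$ of all the selection functions. Then $v$ satisfies (1). On the other hand, $\bar x+tv\notin M$ for $t>0$, because $\xi$ exposes $\bar x$.

(b) Suppose that (MP) is everywhere qualified. The $g_i$ are locally Lipschitz, so every $v\in K(M;\bar x)$ satisfies (1). Hence $K(M;\bar x)=Z(M;\bar x)$ on $M$, and the plane sections of $M$ are polygons by Lemma 3.1. For $a\in\operatorname{int}M$, the same holds for $(M-a)\cap(a-M)$, which is the unit ball of an equivalent norm. By [10] and [5], $X$ contains $c_0$, contrary to the Radon-Nikodým property. $\square$

## 4 Construction of a qualifying perturbation

Throughout this section we work under the following assumption.

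**Assumption 4.1** The space $X$ is separable, and its norm is Fréchet differentiable away from the origin.

Fix a dense sequence $(a_n)$ in $X$ with $a_1=0$. For $n,k\in\mathbb N=\{1,2,\dots\}$, define the convex $C^1$ functions
$$\pi_n(x)=\|x-a_n\|^2,\qquad c_k=k\sum_{n\le k}(\pi_n+\pi_n^2).$$
Since $R(\pi_n^2)(x;y)=|\pi_n(x+y)-\pi_n(x)|^2+2\pi_n(x)R\pi_n(x;y)$, we have
$$Rc_k(x;y)\ge k\sum_{n\le k}\big(R\pi_n(x;y)+|\pi_n(x+y)-\pi_n(x)|^2\big)\ge0,\qquad Rc_k+Rc_l\le Rc_{k+l}.\tag{2}$$

We need functions depending on a parameter. Let $(P,d_P)$ be a compact metric space, and give $E=X\times P$ the maximum metric $d$. For $z=(x,p)$ and $y\in X$, write $z+y=(x+y,p)$. Derivatives and remainders always refer to the variable $x$.

Let $\mathcal L(\lambda)$ be the set of continuous functions on $E$ that are $\lambda$-Lipschitz in $x$. For open $O\subseteq E$, put $\delta_O=\min\{1,\operatorname{dist}(\cdot,E\setminus O)\}$, with $\delta_E=1$. Then $\delta_O^2$ is $2$-Lipschitz for $d$.

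Adapting the control functions of delta-convex analysis [16], we call $u:E\to\mathbb R$ *controlled on $O$* if it is Fréchet differentiable in $x$ on $O$ and there is a locally bounded $N:O\to\mathbb N$ such that
$$|Ru(z;y)|\le Rc_{N(z)}(x;y)\qquad(z=(x,p)\in O,\ \|y\|\le1/N(z)).$$
Such an $N$ is a *control index* of $u$. Being controlled is a local property, and by (2) it is preserved under finite sums.

Any function that is locally of the form $G(\pi_1(x),\dots,\pi_k(x),\alpha(p))$, with $G$ of class $C^2$ and $\alpha$ a continuous map into some $\mathbb R^l$, is controlled. This follows from (2), since Taylor's formula gives, locally uniformly,
$$Ru(z;y)=\sum_{n\le k}\partial_nG\cdot R\pi_n(x;y)+O\Big(\sum_{n\le k}|\pi_n(x+y)-\pi_n(x)|^2\Big).$$

Our first lemma is a parametric variant of known results on smooth Lipschitz approximation [6], [9].

**Lemma 4.1** *Let $\varphi,\psi\in\mathcal L(\lambda)$ and $\varphi\le\psi$. There is $u\in\mathcal L(\lambda)$ with $\varphi\le u\le\psi$ that is controlled on $O=\{\varphi<\psi\}$.*

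**Proof** We may assume $O\ne\emptyset$. Fix $z_0=(x_0,p_0)\in O$. For $n\in\mathbb N$ and $\eta>0$, put
$$\rho(x)=\lambda\sqrt{\pi_n(x)+\eta^2}+\eta,\qquad\Phi(z)=\psi(a_n,p)-\rho(x),\qquad\Psi(z)=\varphi(a_n,p)+\rho(x).$$
Then $\Phi+\eta\le\psi$ and $\Psi-\eta\ge\varphi$ on $E$. Take $a_n$ so close to $x_0$, and $\eta$ so small, that $\Phi>\Psi+\eta$ on an open neighbourhood $V$ of $z_0$.

Let $\theta$ be a smooth convex function equal to $\max\{t,0\}$ for $|t|\ge\eta$. Put $r\vee_\eta s=s+\theta(r-s)$ and $r\wedge_\eta s=s-\theta(s-r)$. Each operation has nonnegative partial derivatives with sum one, so it preserves $\mathcal L(\lambda)$. Moreover,
$$\max\{r,s\}\le r\vee_\eta s\le\max\{r+\eta,s\},\qquad\min\{r-\eta,s\}\le r\wedge_\eta s\le\min\{r,s\}.$$
Hence the pointwise operation $\Gamma u=\Psi\wedge_\eta(\Phi\vee_\eta u)$ preserves $\{u\in\mathcal L(\lambda):\varphi\le u\le\psi\}$. On $V$ we have $\Gamma u=\Psi$, independently of $u$.

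Since $E$ is separable, a sequence $V_1,V_2,\dots$ of these neighbourhoods covers $O$. Put $u_l=\Gamma_1\Gamma_2\cdots\Gamma_l\psi$. On $V_k$ we have $u_l=\Gamma_1\cdots\Gamma_{k-1}\Psi_k$ for all $l\ge k$, and this function is continuous and controlled. Outside $O$ we have $u_l=\varphi=\psi$. The pointwise limit $u$ has the required properties, its continuity at points outside $O$ following from $\varphi\le u\le\psi$. $\square$

The next lemma produces a sawtooth with two kinds of faces. Faces of the first kind are concave. Those of the second kind ascend in a prescribed direction and carry a given perturbation $W$. Splitting a slope in this way is reminiscent of convex integration (see, e.g., [13]).

**Lemma 4.2** *Let $O\subseteq E$ be open, $N:O\to\mathbb N$ locally bounded, $\mu>0$, $W\in\mathcal L(\mu)$, and $\xi\in X^*$ with $\|\xi\|=1$. There exist $w\in\mathcal L(16\mu)$ with $-\mu\delta_O^2\le w\le0$, closed sets $F_1,F_2,\dots\subseteq E$ with union $O$, and $n_j\in\mathbb N$ with $N\le n_j$ on $F_j$, such that the following hold for all $z=(x,p)\in F_j$ and all unit vectors $v$:*

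(i) $w^+(z;v)-w^-(z;v)\le W^+(z;v)-W^-(z;v)$.

(ii) *If $W'(z;v)$ exists, then for $0<t\le1/n_j$,*
$$Rw(z;tv)+Rc_{N(z)}(x;tv)\le\max\{0,\ RW(z;tv)+Rc_{n_j}(x;tv)\}.$$

(iii) *If $W'(z;v)$ exists and $\xi(v)\ge1/2$, then $Rw(z;tv)+Rc_{N(z)}(x;tv)\le0$ for some $t\in(0,1/N(z)]$.*

**Proof** If $O=\emptyset$, take $w=0$ and $F_j=\emptyset$. Assume $O\neq\emptyset$.

*Step 1: a local scale.* Call an open ball $B(z,\sigma)\subseteq O$ *small* if there is $k\in\mathbb N$ such that $\sigma\le1/k$, $N\le k$ on the ball, and $\|\nabla c_k(x')-\nabla c_k(x'')\|\le\mu$ for all points $(x',p'),(x'',p'')$ of the ball.

Let $r^*(z)$ be the supremum of the radii of small balls centred at $z$, or zero if there are none. If $B(z,\sigma)$ is small and contains $z'$, then $B(z',\sigma-d(z,z'))$ is small. Thus $r^*$ is $1$-Lipschitz, and it is positive exactly on $O$.

The function $r=\min\{r^*/2,\delta_O^2/4\}$ is $\frac12$-Lipschitz. For $z\in O$ the ball $B(z,r(z))$ is small, and therefore
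$$0<r(z)\le1/N(z),\qquad Rc_{N(z)}(x;y)\le\mu\|y\|\quad(\|y\|\le r(z)).\tag{3}$$
We shall find $w$ in the set
$$\mathcal K=\{u\in\mathcal L(16\mu):-\mu r/10\le u\le0\}.$$

*Step 2: one tooth.* Fix $z_0=(x_0,p_0)\in O$. Put $r_0=r(z_0)$, $B=B(z_0,r_0)$ and $b=\mu r_0/20$, and let $k$ be an integer showing that $B$ is small. On $B$ we have $b\le\mu r/10\le3b$. Choose $0<\eta\le b/(16\mu)$ and $n$ with $\|a_n-x_0\|<\eta$. Define
$$\begin{aligned}
\rho(z)&=3\mu\big(\sqrt{\pi_n(x)+\eta^2}+\eta+d_P(p,p_0)\big),\\
\kappa(z)&=-12\mu\,\xi(x-x_0)-Rc_k(x_0;x-x_0),\\
\tau(z)&=12\mu\,\xi(x-x_0)+W(x,p)-W(x_0,p),
\end{aligned}$$
and
$$\Phi=\min\{\kappa,\tau-\rho\},\qquad\Psi=\max\{\kappa,\tau+\rho\}-b.$$
On $B$, the functions $\kappa$ and $\tau\pm\rho$ are $16\mu$-Lipschitz in $x$. Also $|\kappa+\tau|\le2\mu\,d(z,z_0)$ and $\rho\ge3\mu\,d(z,z_0)$ there. Comparing a minimum or maximum with the average gives
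$$\Phi(z)\le-\tfrac\mu2d(z,z_0),\qquad\Psi(z)\ge\tfrac\mu2d(z,z_0)-b\qquad(z\in B).\tag{4}$$

For $u\in\mathcal K$, put $\Gamma u=\min\{\Psi,\max\{\Phi,u\}\}$ on $B$ and $\Gamma u=u$ elsewhere. If $r_0/2\le d(z,z_0)<r_0$, then (4) gives $\Phi(z)\le-5b$ and $\Psi(z)\ge4b$. Hence $\Gamma u=u$ outside $B(z_0,r_0/2)$. It follows that $\Gamma u$ is continuous and locally, hence globally, $16\mu$-Lipschitz in $x$. By (4), $\min\{-b,u\}\le\Gamma u\le0$ on $B$. Thus $\Gamma$ maps $\mathcal K$ into itself.

Since $\rho(z_0)<8\mu\eta\le b/2$, we have $\Phi(z_0)=-\rho(z_0)>\rho(z_0)-b=\Psi(z_0)$. So $V=\{z\in B:\Phi(z)>\Psi(z)\}$ is an open neighbourhood of $z_0$, and $\Gamma u=\Psi$ on $V$ for every $u\in\mathcal K$.

*Step 3: the function $w$.* Cover $O$ by a sequence $V_1,V_2,\dots$ of these neighbourhoods, and index the objects of Step 2 accordingly. As in Lemma 4.1, the functions $\Gamma_1\cdots\Gamma_l0$ are eventually independent of $l$ on each $V_i$, and they vanish outside $O$. Their limit $w$ belongs to $\mathcal K$.

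Let $z_1\in V_l$. For $i\le l$, either $z_1\in B_i$, or $\Gamma_i$ leaves all members of $\mathcal K$ unchanged on a fixed neighbourhood of $z_1$. By distributivity, on some ball $U=B(z_1,3\sigma)$ we therefore have
$$w=\max_\alpha\ \min_{q\in\mathcal Q_\alpha}q,\tag{5}$$
with finitely many finite families $\mathcal Q_\alpha$. Their members, which we call *pieces*, are among the functions $\kappa_i$, $\kappa_i-b_i$, $\tau_i-\rho_i$, $\tau_i+\rho_i-b_i$ with $U\subseteq B_i$. Pieces are of two kinds:

- A *concave piece* differs from $-c_{k_i}$ by an affine function. As $N\le k_i$ on $B_i$, it satisfies $Rq(z;y)\le-Rc_{N(z)}(x;y)$ for $z\in U$.
- An *ascending piece* has the form $W+\beta$, where $\beta$ is controlled on $E$ and $\|\nabla\beta-12\mu\xi\|\le3\mu$.

Decreasing $\sigma$, we may assume that $N$ and control indices of all these $\beta$ are bounded on $U$ by an integer $k_0$.

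*Step 4: the sets $F_j$.* For $e\in\mathbb N$, consider the set of $z$ such that
$$d(z,z_1)\le\sigma,\qquad|q(z)-\tilde q(z)|\notin(0,1/e)\quad\text{for all pieces }q,\tilde q.$$
It is closed. Attach to it an integer greater than $\max\{2k_0,1/\sigma,32\mu e\}$. As $e$ varies, these sets cover $B(z_1,\sigma)$, and countably many such balls cover $O$. Enumerate all the resulting sets and integers as $F_j$ and $n_j$.

Let $z\in F_j$, $\|v\|=1$ and $0<t\le1/n_j$. Then $z+tv$ lies in the corresponding ball $U$. Since $32\mu t<1/e$, every strict inequality between pieces at $z$ persists at $z+tv$. In (5) we may thus discard the families whose minimum at $z$ is below $w(z)$, and then the pieces with $q(z)>w(z)$. We obtain
$$w(z+tv)-w(z)=\Lambda\big((q(z+tv)-q(z))_q\big),\tag{6}$$
where $q$ ranges over the remaining pieces and $\Lambda$ is a maximum of minima of coordinates, independent of $t$. The function $\Lambda$ is positively homogeneous and satisfies $\Lambda(\zeta+\zeta')\le\Lambda(\zeta)+\max_q\zeta'_q$.

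*Step 5: verification.* By (6), the difference quotient of $w$ equals a fixed $1$-Lipschitz function of the difference quotient of $W$, up to a term tending to zero with $t$. This proves (i).

Suppose that $W'(z;v)$ exists. Then $w'(z;v)=\Lambda((q'(z;v))_q)$, and (6) yields $Rw(z;tv)\le\max_qRq(z;tv)$. For a concave piece, $Rq+Rc_{N(z)}\le0$. For an ascending piece, (2) gives
$$Rq+Rc_{N(z)}\le RW+2Rc_{k_0}\le RW+Rc_{n_j}.$$
This proves (ii).

Finally, let $\xi(v)\ge1/2$. Some remaining piece $q$ agrees with $w$ at $z$ and at points $z+t_nv$ with $t_n\downarrow0$. Hence $w'(z;v)=q'(z;v)$ and $Rw(z;t_nv)=Rq(z;t_nv)$. If $q$ is concave, (iii) follows. If $q$ is ascending, then $w'(z;v)\ge6\mu-3\mu-\mu=2\mu$. In this case take $t=r(z)$. Using $w\in\mathcal K$ and (3), we get
$$Rw(z;tv)+Rc_{N(z)}(x;tv)\le\mu t/10-2\mu t+\mu t<0.$$
This proves (iii). $\square$

One sawtooth deals with the directions in one cone. Property (ii) passes the other directions on to $W$, which should therefore be built from further sawteeth, one for each $F_j$. But the sets $F_j$ depend on $W$. We remove this circularity by treating all the unknown functions $W$ as the parameter $p$ and applying a fixed point theorem.

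**Theorem 4.1** *Let Assumption 4.1 hold, let $\varepsilon>0$, and let $N:X\to\mathbb N$ be locally bounded. There is an $\varepsilon$-Lipschitz, Dini differentiable function $w:X\to[-\varepsilon,0]$ such that for all $x,v\in X$ there exists $t_n\downarrow0$ with*
$$Rw(x;t_nv)\le-Rc_{N(x)}(x;t_nv)\qquad(n\in\mathbb N).\tag{7}$$

**Proof** *Step 1: the parameter space.* Let $\mathcal T$ be the set of finite sequences of positive integers. Write $|\nu|$ for the length of $\nu\in\mathcal T$ and $\nu j$ for its extension by $j$. Put
$$\mu_\emptyset=\varepsilon/16,\qquad\mu_{\nu j}=2^{-j}\mu_\nu/18.$$
Let $P$ consist of all families $p=(p_\nu)_{\nu\in\mathcal T}$ of $\mu_\nu$-Lipschitz functions $p_\nu:X\to[-\mu_\nu,0]$, with the topology of pointwise convergence. It is a nonempty compact convex subset of $\mathbb R^{\mathcal T\times X}$. It is metrizable, because the countably many evaluations $p_\nu(a_n)$ separate its points. The functions $W_\nu(x,p)=p_\nu(x)$ belong to $\mathcal L(\mu_\nu)$.

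By separability, choose norm-one functionals $\xi_0,\xi_1,\dots$ such that each unit vector $v$ satisfies $\xi_k(v)\ge1/2$ for infinitely many $k$.

*Step 2: a tree of sawteeth.* Start with $O_\emptyset=E$ and $N_\emptyset(x,p)=N(x)$. Whenever $O_\nu$ and $N_\nu$ have been defined, apply Lemma 4.2 to $O_\nu,N_\nu,\mu_\nu,W_\nu,\xi_{|\nu|}$. This gives a function $w_\nu$, closed sets $F^\nu_j$ and integers $n^\nu_j$. Put
$$O_{\nu j}=O_\nu\setminus\bigcup_{i<j}F^\nu_i,\qquad\delta^\nu_j=\delta_{O_{\nu j}}.$$

By induction on $j$, we define $N_{\nu j}$ and a function $u_{\nu j}$ controlled on $O_{\nu(j+1)}$. Suppose that $u_{\nu i}$ is defined for $i<j$. Then $\Sigma_{\nu j}=\sum_{i<j}u_{\nu i}$ is controlled on $O_{\nu j}$, with a control index $N'_{\nu j}$, say. Set
$$N_{\nu j}=n^\nu_j+N'_{\nu j}.$$
This determines $w_{\nu j}$. Lemma 4.1 now gives $u_{\nu j}\in\mathcal L(18\mu_{\nu j})$, controlled on $O_{\nu(j+1)}$, such that
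$$w_{\nu j}-\mu_{\nu j}(\delta^\nu_{j+1})^2\le u_{\nu j}\le w_{\nu j}.\tag{8}$$
In particular,
$$-2\mu_{\nu j}(\delta^\nu_j)^2\le u_{\nu j}\le0.\tag{9}$$
No object constructed at a longer sequence is used here. All the functions are therefore defined on $E$ by induction on the length.

*Step 3: the fixed point.* Consider the map
$$p\longmapsto\Big(\sum_{j=1}^\infty u_{\nu j}(\cdot,p)\Big)_{\nu\in\mathcal T}.$$
Since $\sum_j18\mu_{\nu j}=\mu_\nu$, (9) shows that it sends $P$ into $P$. It is continuous, because each series converges uniformly on $E$. By the Schauder-Tychonoff theorem it has a fixed point $\bar p$. Thus
$$W_\nu(x,\bar p)=\sum_{j=1}^\infty u_{\nu j}(x,\bar p)\qquad(x\in X,\ \nu\in\mathcal T).\tag{10}$$
Put $w=w_\emptyset(\cdot,\bar p)$. This function is $\varepsilon$-Lipschitz, with values in $[-\varepsilon,0]$.

*Step 4: Dini differentiability.* It suffices to consider unit vectors $v$. Fix $x$ and $v$, and put $z=(x,\bar p)$. Define $\nu_0=\emptyset$ and $\nu_{k+1}=\nu_kj$, where $j$ is the least index with $z\in F^{\nu_k}_j$. Inductively $z\in O_{\nu_k}$, so this index always exists.

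Write $\nu=\nu_k$ and $\nu j=\nu_{k+1}$. For $i>j$ we have $z\notin O_{\nu i}$, and hence $\delta^\nu_i(z+tv)\le t$ for $t\geq 0$. From (8)–(10),
$$-\mu_\nu t^2\le(W_\nu-\Sigma_{\nu j}-w_{\nu j})(z+tv)\le0\qquad(t\ge0).\tag{11}$$
Put $\omega_k=w_{\nu_k}^+(z;v)-w_{\nu_k}^-(z;v)$. The function $\Sigma_{\nu j}$ is differentiable at $z$, so (11) and Lemma 4.2(i) give $0\le\omega_k\le\omega_{k+1}$. But $\omega_k\le32\mu_{\nu_k}\to0$. Hence all $\omega_k$ vanish. In particular $w'(x;v)$ exists, and by (11) so does every $W_{\nu_k}'(z;v)$.

*Step 5: proof of (7).* Put $N_k=N_{\nu_k}(z)$ and
$$D_k(t)=Rw_{\nu_k}(z;tv)+Rc_{N_k}(x;tv).$$
With the notation of Step 4, we have $N_{k+1}>n^\nu_j\ge N_k$, so $N_k$ increases to infinity. For $0<t\le1/N_{k+1}$, (11) and the choice of $N'_{\nu j}$ give
$$RW_\nu(z;tv)\le Rw_{\nu j}(z;tv)+Rc_{N'_{\nu j}(z)}(x;tv).$$
Together with (2) and Lemma 4.2(ii), this yields
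$$D_k(t)\le\max\{0,D_{k+1}(t)\}\qquad(0<t\le1/N_{k+1}).\tag{12}$$

If $\xi_k(v)\ge1/2$, Lemma 4.2(iii) provides $t\in(0,1/N_k]$ with $D_k(t)\le0$. Applying (12) at the levels $k-1,\dots,0$, we get $D_0(t)\le0$. There are infinitely many such $k$, so $D_0(t)\le0$ for arbitrarily small $t>0$. This is (7). $\square$

## 5 Density of everywhere qualified problems

We use the following renorming theorem [4, Chapter II]: if $X^*$ is separable and $\gamma>0$, there is a norm $|\cdot|$ satisfying Assumption 4.1 such that
$$\|x\|\le|x|\le(1+\gamma)\|x\|\qquad(x\in X).\tag{13}$$
We can now state the main result.

**Theorem 5.1** *Let $X^*$ be separable. Suppose that in (MP) the $f_k$ and $g_i$ are continuous, the $h_j$ are affine and $C$ is convex. For every $\varepsilon>0$ there are locally Lipschitz, Dini differentiable functions $\tilde f_k,\tilde g_i$ with*
$$f_k-\varepsilon\le\tilde f_k\le f_k,\qquad g_i-\varepsilon\le\tilde g_i\le g_i\qquad\text{on }X,$$
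*which form a subtangent family. The problem with these data is everywhere qualified, and it remains so when arbitrary affine functions are added to the $\tilde f_k$ and $\tilde g_i$. Moreover:*

(a) *each $\lambda$-Lipschitz function among the data can be given a $(\lambda+\varepsilon)$-Lipschitz approximation;*

(b) *if $X$ is a Hilbert space and the $f_k,g_i$ have locally Lipschitz gradients, one can take $\tilde f_k=f_k+w$ and $\tilde g_i=g_i+w$ with a single $\varepsilon$-Lipschitz function $w$.*

**Proof** Apply Section 4 to a norm satisfying (13). For each $\varphi$ among the $f_k,g_i$, we first find a locally Lipschitz controlled function $u_\varphi$ with $\varphi-\varepsilon/2\le u_\varphi\le\varphi$. Here $P$ is a single point.

If $\varphi$ is $\lambda$-Lipschitz, Lemma 4.1 gives such a function that is $\lambda$-Lipschitz for $|\cdot|$. In general, cover $X$ by open balls $B(a_{n_l},r_l)$, $l\in\mathbb N$, such that $\varphi$ oscillates by at most $\varepsilon/2$ on $B(a_{n_l},2r_l)$. Let $b_l$ be the infimum of $\varphi$ on the larger ball. Let $\chi_l$ be a smooth function of $\pi_{n_l}$, with values in $[0,1]$, equal to one on the smaller ball and to zero outside the larger one. The functions $\chi_l\prod_{i<l}(1-\chi_i)$ form a locally finite partition of unity, and we take
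$$u_\varphi=\sum_lb_l\chi_l\prod_{i<l}(1-\chi_i).$$

Let $N$ be the maximum of control indices of the finitely many $u_\varphi$. Take $w$ from Theorem 4.1 for $N$ and $\varepsilon/2$, and put $\tilde\varphi=u_\varphi+w$. Given $x$ and $v$, choose $t_n$ as in (7). For all large $n$ and all $\varphi$,
$$R\tilde\varphi(x;t_nv)\le Rc_{N(x)}(x;t_nv)+Rw(x;t_nv)\le0.$$
Thus the family is subtangent. Adding affine functions does not change remainders, so Proposition 2.1 gives both qualification statements.

In case (a), $\tilde\varphi$ is $(1+\gamma)(\lambda+\varepsilon/2)$-Lipschitz for the original norm, and it suffices to take $\gamma$ small. In case (b), keep the Hilbert norm. Then $Rc_k(x;y)\ge k\|y\|^2$, so functions with locally Lipschitz gradients are already controlled, and we take $u_\varphi=\varphi$. $\square$

**Remark 5.1** The approximating feasible set contains $M$. At every local Pareto minimum $\bar x$ of the approximating problem, and for every $s\in J$, no $v\in Z(C;\bar x)$ satisfies both (1), written for the new data, and $\tilde f_s'(\bar x;v)<0$. Otherwise subtangency would give feasible points $\bar x+t_nv$ dominating $\bar x$.

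If the $h_j$ are also continuous, the Clarke subdifferentials supply the convexificators required in Luu's strong Karush-Kuhn-Tucker theorem [11, Theorem 4.1]. Only its weak\* closedness hypothesis then remains to be checked. We make no claim about that hypothesis.

The construction has the following geometric consequence.

**Theorem 5.2** *Let $X^*$ be separable and $0<\varepsilon<1$. There is a closed set $S$ with $(1-\varepsilon)B_X\subseteq S\subseteq(1+\varepsilon)B_X$, star-shaped with respect to every point of $(1-\varepsilon)B_X$, such that*
$$K(S;x)=Z(S;x)\qquad(x\in S).$$
*The convex hull of every nonempty two-dimensional affine section of $S$ is a polygon, possibly degenerate.*

**Proof** Take (13) with $\gamma=\varepsilon/2$. Apply Theorem 4.1 to this norm, with $N=1$ and with $\gamma$ in place of $\varepsilon$. Put $g(x)=|x|^2-1+w(x)$ and $S=\{g\le0\}$. Then
$$\{|x|\le1\}\subseteq S\subseteq\{|x|^2\le1+\gamma\}\subseteq(1+\varepsilon)B_X.$$
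If $\|a\|\le1-\varepsilon$, then $|a|\le1-\gamma$, so $a\in S$. For $|x|\ge1$,
$$g'(x;x-a)\ge2|x|(|x|-|a|)-\gamma|x-a|>0.$$
Along a ray from $a$, the function $g$ is therefore increasing once the ray leaves $\{|x|\le1\}$. Hence $S$ is star-shaped with respect to $a$.

Since $a_1=0$ and $R\pi_1\le Rc_1$, the family $\{g\}$ is subtangent. If $g(x)=0$ and $v\in K(S;x)$, local Lipschitz continuity gives $g'(x;v)\le0$, and so $v\in Z(S;x)$. If $g(x)<0$, both cones equal $X$. The last assertion follows from Lemma 3.1. $\square$

**Remark 5.2** In $\ell_2$, the proof of Theorem 3.1 shows that $S$ cannot be convex and that $g$ cannot be piecewise $C^1$.

Some restriction on the equalities in Theorem 5.1 is also needed if they are to remain Gâteaux differentiable, as in the multiplier rules of [11]. Take $C=X=\ell_2$, $m=1$ and $I=\emptyset$. A continuous Gâteaux differentiable function within $1/2$ of $\|x\|^2-1$ has a nonempty closed bounded zero set. The argument for Theorem 3.1(a) gives a point of that set at which $(CQ_1)$ fails.

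We do not know whether Theorem 5.1 holds in any space with nonseparable dual, such as $\ell_1$.
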